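# Minimax-Optimal Reinforcement Learning When a Linear Critic Realizes Only the Actor's Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of online reinforcement learning under the assumption that underlies actor–critic methods with linear function approximation: every policy that is greedy for a linear critic has a linear $Q$-function. We assume no irreducibility, mixing, coverage, or simulator. With $d$ features, horizon $H$, and rewards in $[0,1]$, we prove a regret bound of $\tilde{\mathcal O}(d\sqrt{H^3K}+\mathrm{poly}(d,H))$ over $K$ episodes. The leading term is optimal even for linear MDPs. Our assumption is weaker than both linear $Q^\pi$-realizability and linear Bellman completeness, so the result settles the minimax rate of both models. For the former, it reduces the leading sample complexity from $\tilde{\mathcal O}(d^7H^{11}\epsilon^{-2})$ transitions to $\tilde\Theta(d^2H^4\epsilon^{-2})$. A discounted version attains the optimal rate $\tilde\Theta(d^2(1-\gamma)^{-3}\epsilon^{-2})$. These guarantees are statistical, as the critic update is a nonconvex search.

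The main tool is a critic loss built from recursive regression residuals of batched temporal-difference errors. A deterministic argument shows that critics with small loss can be refuted only $\tilde{\mathcal O}(d)$ times per layer. A least-squares identity shows that the true critic pays for its sampling noise only once across all these refutations.

## 1 Introduction

Reinforcement learning (RL) in large Markov decision processes (MDPs) relies on function approximation, and its two main families of algorithms ask different things of the features. Value-space methods apply the Bellman operator repeatedly, so they need the function class to be closed under it. Policy-space methods such as actor–critic evaluate one policy at a time, so they need the critic to represent the values of the actor's policies.

For value-space methods, sharp results are available in linear MDPs, where the transition kernel itself is linear in the features (Jin et al., 2020). The minimax regret there is $\tilde\Theta(d\sqrt{H^3K})$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

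Much less is known on the policy-space side. Hamza and Chen (2026) argue that actor–critic methods should need neither more samples nor stronger assumptions than $Q$-learning. They prove an $\tilde{\mathcal O}(\epsilon^{-2})$ bound for a tabular single-loop method under irreducibility, with a factor $(1-\gamma)^{-14}$. They leave open the optimal dependence on the problem parameters and the extension to function approximation. With linear features and no exploration assumption, the best bound we know is $\tilde{\mathcal O}(d^7H^{11}\epsilon^{-2})$ (Weisz et al., 2023). It requires the critic to represent every policy, including those the actor cannot express.

This raises a basic statistical question. *If a linear critic is only assumed to represent the actor's policies, can one learn with as few samples as in a linear MDP?* We show that one can.

### 1.1 Main Contributions

- **Minimax Rates under Realizability of the Actor's Policies.** We assume that greedy policies have linear $Q$-functions. We prove upper and lower bounds on regret and sample complexity whose leading terms match, up to logarithms, in the dimension, the horizon, and the accuracy. To our knowledge, these are the first optimal bounds under linear $Q^\pi$-realizability. They are also the first under linear Bellman completeness with the optimal horizon dependence for bounded rewards.

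- **Technical Contributions.** Three devices give the sharp rate. First, a loss based on recursive residuals takes the place of Bellman completeness. Second, each new actor is screened on the states visited by earlier actors, which makes the noise caused by changing the policy negligible. Third, a stopping rule charges the regret of an actor only to the layers where its critic is refuted, which saves a factor $\sqrt H$.

Our algorithm is not single-loop, and we do not claim that it runs in polynomial time.

### 1.2 Related Literature

**Actor–Critic with Linear Function Approximation.** Standard analyses measure the critic's approximation error on the actor's policies. They obtain exploration from a covering distribution or an ergodic behavior policy (Agarwal et al., 2021; Chen et al., 2021). We take that approximation error to be zero and remove the exploration assumption.

**Linear $Q^\pi$-Realizability.** This model assumes that all policies have linear $Q$-functions. It was first studied with simulators (Lattimore et al., 2020; Yin et al., 2022). Weisz et al. (2023) proved that it is learnable online. Mhammedi (2025) gave an oracle-efficient algorithm, and Ke et al. (2026) gave an efficient one for deterministic transitions. For offline data, see Tkachuk et al. (2024) and Zheng (2026).

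**Linear Bellman Completeness.** Zanette et al. (2020) obtain regret $\tilde{\mathcal O}(dH^2\sqrt K)$ by global optimism. Their bound is tight when every layer carries noise as large as the whole value range, which bounded rewards exclude. Fan (2026) gives a polynomial-time algorithm.

*Table 1. Transitions needed to find an $\epsilon$-optimal policy online, with per-step rewards in $[0,1]$. Logarithms and lower-order terms are omitted, and $B$ bounds the parameter norm.*

| Work | Assumption | Complexity | Polynomial time |
|---|---|---|---|
| He et al. (2023) | Linear MDP | $d^2H^4\epsilon^{-2}$ | Yes |
| Zanette et al. (2020) | Bellman completeness | $d^2H^5\epsilon^{-2}$ | No |
| Fan (2026) | Bellman completeness | $\mathrm{poly}(d,H,B)\,\epsilon^{-2}$ | Yes |
| Ke et al. (2026) | All policies, deterministic transitions | $d^2H^5\epsilon^{-2}$ | Yes |
| Weisz et al. (2023) | All policies | $d^7H^{11}\epsilon^{-2}$ | No |
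| **This work** | Greedy policies | $d^2H^4\epsilon^{-2}$ | No |

**Techniques.** We use several existing ideas. Optimism subject to small batched Bellman errors comes from Jiang et al. (2017) and Du et al. (2021). Weisz et al. (2023) showed that a failed linear prediction yields a linear constraint on the true parameters. Splitting the noise into a part due to $V^*$ and a small remainder follows Azar et al. (2017) and He et al. (2023). Recursive residuals and their sum-of-squares identity are classical (Brown et al., 1975).

**In summary,** the optimal rate was known under linear dynamics, and each relaxation of that assumption lost polynomial factors. We show that no such loss is necessary.

### 1.3 Preliminaries

We consider an episodic MDP with a finite action set $\mathcal A$ and disjoint finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. No bound depends on the sizes of these sets. A random initial state is handled by adding one layer.

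An episode consists of transitions $Z_h=(S_h,A_h,R_h,S_{h+1})$ for $h\le H$. Rewards are nonnegative and may be random. **We normalize so that the return $G_h=\sum_{t\ge h}R_t$ is always at most one.** For per-step rewards in $[0,1]$, multiply our regret bounds by $H$ and replace $\epsilon$ by $\epsilon/H$.

The functions $Q^\pi,V^\pi,Q^*,V^*$ have their usual meanings and vanish on layer $H+1$. We write $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$, and $\mathbb E_\pi$ denotes expectation over an episode of $\pi$. The regret is the sum of $V^*(s_1)-V^\pi(s_1)$ over the policies $\pi$ played in the $K$ episodes.

The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, which are zero on layer $H+1$. For $\theta=(\theta_1,\dots,\theta_H)$ and $s\in\mathcal S_h$, let

$$Q_\theta(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad V_\theta(s)=\max_aQ_\theta(s,a),$$

with $\theta_{H+1}=0$. The *greedy policy* $\pi_\theta$ maximizes $Q_\theta(s,\cdot)$. It breaks ties toward the lexicographically largest feature vector, and then uniformly among actions with that vector. The policy $\pi'\circ_k\pi$ follows $\pi'$ before layer $k$ and $\pi$ from layer $k$ on.

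## 2 Main Results

Section 2.1 describes the algorithm, Section 2.2 states its guarantees, and Section 2.3 proves the main theorem.

### 2.1 Algorithm

Let $B\ge1$ bound the parameter norms, and let $\delta\in(0,1)$ be the failure probability. For a sufficiently large absolute constant $C_0$, set

$$\iota=\lceil C_0\log(2dHBK/\delta)\rceil,\qquad D=d\iota,\qquad n_0=132^2H^4D^7,\qquad \beta_0=8\sqrt{D^3n_0}.$$

Let $\Theta_h$ be a $1/(KH)$-net, of size at most $(3BKH)^d$, contained in

$$\{w:\ \|w\|\le B,\ \ 0\le\langle\phi(s,a),w\rangle\le1\text{ on }\mathcal S_h\times\mathcal A\}.$$

The critic is chosen from $\Theta=\prod_h\Theta_h$.

**The Critic for Policy Evaluation.** For a transition $z=(s,a,r,s')$, define the temporal-difference (TD) errors

$$\Delta_{\theta,u}(z)=Q_\theta(s,a)-r-Q_\theta(s',\pi_u),\qquad \Delta_\theta=\Delta_{\theta,\theta}.$$

With the actor $\pi_u$ held fixed, $\Delta_{\theta,u}$ is affine in $\theta$.

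A *buffer* for layer $h$ is an ordered list $(\mathcal B_1,u^1),\dots,(\mathcal B_m,u^m)$. Each $\mathcal B_i$ is a batch of layer-$h$ transitions, and $u^i\in\Theta$ is the critic in use when the batch was collected. Put

$$x_i=\sum_{z\in\mathcal B_i}\phi(s,a),\qquad Y_i(\theta,u)=\sum_{z\in\mathcal B_i}\Delta_{\theta,u}(z),$$

$$\Lambda_j=B^{-2}I+\sum_{i<j}x_ix_i^\top,\qquad \ell_j=x_j^\top\Lambda_j^{-1}x_j.$$

The $j$-th *recursive residual* of $y\in\mathbb R^m$ is the normalized error in predicting $y_j$ from the earlier entries:

$$\mathrm{Res}_j(y)=\frac{y_j-x_j^\top\Lambda_j^{-1}\sum_{i<j}x_iy_i}{\sqrt{1+\ell_j}}.$$

The loss of $\theta$ on the buffer is

$$L(\theta)=\sum_{i=1}^mY_i(\theta,\theta)^2+\sum_{j=1}^m\mathrm{Res}_j\big(Y(\theta,u^j)\big)^2.\tag{1}$$

The first sum is standard. Without Bellman completeness, however, a wrong critic can fit all old batches and still fail on a new batch with similar features. The second sum turns each such failure into an affine constraint on all later critics.

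Each layer has a screening buffer and a main buffer, with losses $L_h^{\mathrm{scr}}$ and $L_h^{\mathrm{main}}$.

**The Actor for Policy Improvement.** The actor is greedy for the most optimistic critic with small losses. It is screened on a limited number of episodes and then played until its critic is refuted at enough layers.

---

**Algorithm 1. Optimistic Actor–Critic with Recursive Residuals**

Start with empty buffers, an empty list $\Pi$, and $\beta_h^2=6\iota K/H$ for $1\le h\le H$. Repeat the following steps until $K$ episodes have been played.

1. **Proposal.** Choose $\theta\in\Theta$ to maximize $V_\theta(s_1)$ subject to $L_h^{\mathrm{scr}}(\theta)\le\beta_0^2$ and $L_h^{\mathrm{main}}(\theta)\le\beta_h^2$ for all $h$. Set $\pi=\pi_\theta$. If no $\theta$ is feasible, play arbitrarily from now on.

2. **Screening.** For every $\pi'\in\Pi\cup\{\pi\}$ and $1\le k\le H+1$, play $\pi'\circ_k\pi$ for $n_0$ episodes. If, in one of these runs, the transitions $\mathcal B$ of some layer satisfy $|\sum_{z\in\mathcal B}\Delta_\theta(z)|\ge4\beta_0$, append one such $(\mathcal B,\theta)$ to that layer's screening buffer and return to Step 1.

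3. **Acceptance.** Add $\pi$ to $\Pi$. Using a screening run of $\pi$ itself, compute
$$\hat v_h=\min_{w\in\Theta_h}\frac1{n_0}\sum_{\text{episodes}}\big(G_h-\langle\phi(S_h,A_h),w\rangle\big)^2,\qquad \hat v_{H+1}=0,$$
and set $\hat\sigma_h^2=\max\{0,\,2(\hat v_h-\hat v_{h+1})+1/H\}$.

4. **Main run.** Play $\pi$. Let $W_h(n)$ be the sum of $\Delta_\theta(Z_h)$ over the first $n$ episodes of this run. Let $\tau_h=\min\{n:|W_h(n)|\ge4\beta_h\}$ and $\mathcal T(n)=\{h:\tau_h\le n\}$. Stop at the first $n$ such that
$$\mathcal T(n)\neq\emptyset\qquad\text{and}\qquad\sum_{h=1}^HW_h(n)\le\iota^2\sum_{h\in\mathcal T(n)}\beta_h+\sqrt{\iota n}.\tag{2}$$

5. **Update.** For each $h\in\mathcal T(n)$, append the first $\tau_h$ layer-$h$ transitions of the run, together with $\theta$, to the main buffer of layer $h$. For every $h$, increase $\beta_h^2$ by $6\iota n\hat\sigma_h^2$.

---

### 2.2 Regret and Sample Complexity

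We make one assumption.

**Assumption 1.** For every $u\in(\mathbb R^d)^H$, there is a $\theta$ with $Q^{\pi_u}=Q_\theta$ and $\max_h\|\theta_h\|\le B$.

Appendix D shows that Assumption 1 holds if all policies are realizable, if all log-linear policies are realizable, or if the features are Bellman complete. Our proof uses it only for an optimal policy and its greedy modifications at a single layer. It cannot be reduced to the optimal policy alone, since exponentially many samples are then necessary (Weisz et al., 2021).

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le C\big(\iota^{7/2}d\sqrt{HK}+\iota^9d^9H^7\big),$$

*where $C$ is an absolute constant.*

The first term comes from the main runs and the second from screening. The norm bound $B$ enters only through the logarithm $\iota$.

**Corollary 1.** *With probability at least $1-\delta$, Algorithm 1 yields a single greedy policy $\hat\pi$ with $V^*(s_1)-V^{\hat\pi}(s_1)\le\epsilon$ after $\tilde{\mathcal O}(d^2H\epsilon^{-2}+d^9H^7)$ episodes.*

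The method also applies to a finite $\gamma$-discounted MDP with rewards in $[0,1]$, where the learner may restart from $s_1$. Here a critic is one vector in $\mathbb R^d$, and greedy policies are stationary.

**Assumption 2.** For all $u,u'\in\mathbb R^d$, the function $(s,a)\mapsto\mathbb E[R+\gamma Q^{\pi_{u'}}(S',\pi_u)\mid s,a]$ is linear in $\phi$, with a parameter of norm at most $B$.

This function is the value of following $\pi_u$ for one step and $\pi_{u'}$ afterward. Thus Assumption 2 concerns slightly more than stationary greedy policies.

**Theorem 2.** *Under Assumption 2, with probability at least $1-\delta$, a variant of Algorithm 1 finds a stationary policy that is $\epsilon$-optimal at $s_1$ using*

$$\tilde{\mathcal O}\left(\frac{d^2}{(1-\gamma)^3\epsilon^2}+\frac{d^9}{(1-\gamma)^6}\right)\ \text{transitions}.$$

All three leading terms are optimal up to logarithms. The following bounds adapt the construction of Zhou et al. (2021).

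**Proposition 1.** *Let $d\ge2$ and $B=2\sqrt d$.*

1. *Let $K\ge d^2H$. Under Assumption 1, every algorithm has worst-case expected regret at least $d\sqrt{HK}/100$. Any policy it outputs after $K$ episodes has worst-case expected suboptimality at least $d\sqrt{H/K}/100$.*
2. *Let $\gamma\ge1/2$ and $N\ge d^2/(1-\gamma)$. Under Assumption 2, any stationary policy output after $N$ transitions has worst-case expected suboptimality at least $d(1-\gamma)^{-3/2}N^{-1/2}/320$.*

Corollary 1, Theorem 2, and Proposition 1 are proved in Appendices A, B, and C, respectively.

### 2.3 Proof of Theorem 1

The actor and critic depend on each other. The actor's guarantees require an optimistic critic, while the true critic stays feasible only if the accepted actors are accurate. We analyze each in turn and then close the loop by induction.

We may assume $K\ge n_0$, since the regret is at most $K$. Define

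$$\alpha=33\sqrt{D^3/n_0}=\frac1{4H^2D^2},\qquad \kappa=4H\alpha=\frac1{HD^2}.$$

Assumption 1 is used only through the next lemma. Let $g_u(s)=V^*(s)-Q^*(s,\pi_u)\in[0,1]$.

**Lemma 1.** *There is a $\theta^*$ with $Q^*=Q_{\theta^*}$ and $\|\theta_h^*\|\le B$ for all $h$. For every $u$ and $h$, there is a $\mu_h(u)$ of norm at most $2B$ such that*

$$\mathbb E[g_u(S_{h+1})\mid S_h=s,A_h=a]=\langle\phi(s,a),\mu_h(u)\rangle.$$

*Proof.* On layer $h$, the function $Q^{\pi_u}$ depends only on $u_{h+1},\dots,u_H$. Once $\theta^*_{h+1},\dots,\theta^*_H$ have been found, their greedy policy is optimal on those layers, so Assumption 1 supplies $\theta_h^*$.

For the second claim with $h<H$, let $u'$ be $\theta^*$ with block $h+1$ replaced by $u_{h+1}$. The conditional expectation equals $Q^*(s,a)-Q^{\pi_{u'}}(s,a)$. For $h=H$ it is zero. ∎

For a layer-$h$ transition, let $\eta(z)=Q^*(s,a)-r-V^*(s')$ and $\xi_u(z)=g_u(s')-\langle\phi(s,a),\mu_h(u)\rangle$. Both lie in $[-1,1]$ and have mean zero given $(s,a)$. They satisfy

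$$\Delta_{\theta^*}=\eta,\qquad\Delta_{\theta^*,u}(z)=\eta(z)+\langle\phi(s,a),\mu_h(u)\rangle+\xi_u(z).\tag{3}$$

Write $\sigma_h^2(\pi)=\mathbb E_\pi\eta(Z_h)^2$. Fix $\bar\theta\in\Theta$ with $\|\bar\theta_h-\theta_h^*\|\le1/(KH)$ for all $h$. We call $\theta$ *optimistic* if $V_\theta(s_1)\ge V^*(s_1)-1/K$. A proposal is optimistic whenever $\bar\theta$ is feasible.

In each screening or main run, the policy $\pi$, the critic $\theta$, and the thresholds are fixed at the start. We therefore regard the run as a prefix of an infinite sequence of conditionally i.i.d. episodes. The next lemma is proved in Appendix A.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for every run, every $n\le K$, and every $h$. Sums are over the first $n$ episodes of the run.*

- *(a) $\big(\sum\eta(Z_h)\big)^2\le\iota\,(n\sigma_h^2(\pi)+\iota)$.*
- *(b) $\big(\sum\xi_u(Z_h)\big)^2\le D\,(n\,\mathbb E_\pi g_u(S_{h+1})+D)$ for all $u\in\Theta$.*
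- *(c) $\sum\Delta_\theta(Z_h)$ and $\sum G_1$ are each within $\sqrt{\iota n}$ of their means.*
- *(d) For all $w\in\Theta_h$, the average of $(G_h-\langle\phi(S_h,A_h),w\rangle)^2$ is within $\sqrt{D/n}$ of its mean.*
- *(e) In a main run, if $b_h:=\mathbb E_\pi\Delta_\theta(Z_h)>0$, then $\tau_h\le\iota\beta_h/b_h$.*

We work on this event from now on.

#### 2.3.1 Analysis of the Actor

Since $Q_\theta(S_h,A_h)\le V_\theta(S_h)$, every episode satisfies

$$\sum_{h\ge k}\Delta_\theta(Z_h)\le V_\theta(S_k)-G_k,\tag{4}$$

with equality if $\pi_\theta$ is followed from layer $k$ on.

We first show that an accepted actor is accurate on the states visited by all earlier accepted actors.

**Proposition 2.** *Let $\theta'$ and $\theta$ be optimistic accepted critics, with $\theta'$ accepted no later than $\theta$. Put $\pi'=\pi_{\theta'}$ and $\pi=\pi_\theta$. Then, for every $k$,*

$$\mathbb E_{\pi'}g_\theta(S_k)\le\mathbb E_{\pi'}[V^*(S_k)-V^\pi(S_k)]\le\kappa.\tag{5}$$

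*Moreover, the estimates computed for $\pi$ satisfy $\hat\sigma_h^2\ge\sigma_h^2(\pi)$ and $\sum_h\hat\sigma_h^2\le3$.*

*Proof.* By Lemma 2(c), the mean TD error of an accepted critic, at every layer of each of its screening runs, has absolute value at most $(4\beta_0+\sqrt{\iota n_0})/n_0\le\alpha$. Apply (4) to $\theta$, first under $\pi'\circ_k\pi$ and then under $\pi'=\pi'\circ_{H+1}\pi$. This gives

$$\mathbb E_{\pi'}V^\pi(S_k)\ge\mathbb E_{\pi'}V_\theta(S_k)-H\alpha\ge\mathbb E_{\pi'}V^{\pi'}(S_k)-2H\alpha.$$

Next, the performance difference identity gives

$$\mathbb E_{\pi'}[V^*(S_k)-V^{\pi'}(S_k)]=\sum_{h\ge k}\mathbb E_{\pi'}g_{\theta'}(S_h)\le V^*(s_1)-V^{\pi'}(s_1).$$

By (4) and the optimism of $\theta'$, the right side is at most $H\alpha+1/K$. Since $3H\alpha+1/K\le\kappa$, the second inequality in (5) follows. The first holds because $Q^*(s,\pi)\ge V^\pi(s)$.

For the variances, let $v_h=\mathbb E_\pi(G_h-Q^\pi(S_h,A_h))^2$ and $v_{H+1}=0$. The population loss of $w$ in Step 3 is $v_h+\mathbb E_\pi(Q^\pi(S_h,A_h)-\langle\phi(S_h,A_h),w\rangle)^2$. For $w=\bar\theta_h$, the last term is at most $\kappa+1/K$, by (5) with $\pi'=\pi$ and $k=h+1$. Lemma 2(d) therefore gives $|\hat v_h-v_h|\le2\kappa$.

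By orthogonality of martingale increments,

$$v_h-v_{h+1}\ge\mathbb E_\pi\mathrm{Var}\big(R_h+V^\pi(S_{h+1})\mid S_h,A_h\big).$$

Writing $V^*=V^\pi+(V^*-V^\pi)$ and using (5), we obtain

$$\sigma_h^2(\pi)\le2(v_h-v_{h+1})+2\kappa\le2(\hat v_h-\hat v_{h+1})+10\kappa.$$

Since $10\kappa\le1/H$, we have $\hat\sigma_h^2\ge\sigma_h^2(\pi)$, and the truncation at zero in Step 3 has no effect. Hence $\sum_h\hat\sigma_h^2=2\hat v_1+1\le3$. ∎

We next bound the cost of a main run. Stopping at the first refutation could incur error at all $H$ layers while making progress at only one. Rule (2) waits until the progress pays for the error, and we must show that such a time arrives.

**Proposition 3.** *Consider a main run of length $n$ with $\sum_h\beta_h\le2H\min_h\beta_h$, and let $b=V_\theta(s_1)-V^\pi(s_1)$. Then $nb\le\iota^2\sum_h\beta_h$. If the run ends through (2), then also*

$$nb\le\iota^2\sum_{h\in\mathcal T(n)}\beta_h+2\sqrt{\iota n}.$$

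*Proof.* Equality holds in (4), so $b=\sum_hb_h$. Lemma 2(c), applied to the returns, gives

$$\Big|\sum_hW_h(n')-n'b\Big|\le\sqrt{\iota n'}\qquad\text{for all }n'\le K.\tag{6}$$

Together with (2), this proves the second claim.

For the first claim we may assume $b>0$. List the layers with $b_h>0$ as $(1),(2),\dots$ in decreasing order of $b_h/\beta_h$, and put $P_m=\sum_{i\le m}\beta_{(i)}$. Then

$$b\le\sum_m\frac{\beta_{(m)}}{P_m}\cdot\frac{b_{(m)}P_m}{\beta_{(m)}},\qquad\sum_m\frac{\beta_{(m)}}{P_m}\le1+\log(2H)\le\iota.$$

So some $m$ satisfies $b\le\iota\,b_{(m)}P_m/\beta_{(m)}$. Setting $t=\iota\beta_{(m)}/b_{(m)}$, we have $tb\le\iota^2P_m$.

By Lemma 2(e), the layers $(1),\dots,(m)$ all belong to $\mathcal T(\lfloor t\rfloor)$. If $t\le K$, then (6) shows that (2) holds at time $\lfloor t\rfloor$, so $n\le t$. If $t>K$, then $n\le t$ trivially. In both cases $nb\le\iota^2P_m\le\iota^2\sum_h\beta_h$. ∎

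#### 2.3.2 Analysis of the Critic

The results of this subsection are deterministic. For use in Appendix B, we allow transitions to carry nonnegative weights, which multiply their terms in $x_i$ and $Y_i$. We require that a buffer have at most $K$ entries and total weight at most $KH$. In Algorithm 1 all weights equal one, and both conditions hold.

**Lemma 3.** *For every $y\in\mathbb R^m$ and $k\le m$,*

$$\sum_{j\le k}\mathrm{Res}_j(y)^2=\min_w\Big\{B^{-2}\|w\|^2+\sum_{i\le k}(y_i-x_i^\top w)^2\Big\}\le\sum_{i\le k}y_i^2.$$

*Proof.* Let $F_k$ be the function in braces, and let $\hat w$ minimize $F_{k-1}$. Then

$$F_k(\hat w+v)=\min F_{k-1}+v^\top\Lambda_kv+(y_k-x_k^\top\hat w-x_k^\top v)^2.$$

Minimizing over $v$ gives $\min F_k=\min F_{k-1}+\mathrm{Res}_k(y)^2$. The inequality follows by taking $w=0$. ∎

The next result bounds the number of refutations. It uses no property of the transition kernel.

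**Proposition 4.** *Suppose that for each entry $j$ there is a $\beta\ge1$ such that $u^j$ has loss at most $\beta^2$ on the first $j-1$ entries and $|Y_j(u^j,u^j)|\ge4\beta$. Then $m\le D$.*

*Proof.* Let $h$ be the layer of the buffer, and write $\tilde\theta=(\theta_h/B,\theta_{h+1}/B,1)\in\mathbb R^{2d+1}$. Each $\Delta_{\theta,u^j}(z)$ is the inner product of $\tilde\theta$ with a vector of norm at most $2B$ that does not depend on $\theta$. Hence

$$\mathrm{Res}_j(Y(\theta,u^j))=\langle q_j,\tilde\theta\rangle$$

for some $q_j$, and Lemma 3 gives $\|q_j\|\le2BKH$. Let $\Sigma_j=I+\sum_{i<j}q_iq_i^\top$. We claim that each entry at least doubles $\det\Lambda_j\cdot\det\Sigma_j$.

If $\ell_j\ge1$, the first determinant doubles. Suppose that $\ell_j<1$, and put $y=Y(u^j,u^j)$. The first sum in (1) gives $\sum_{i<j}y_i^2\le\beta^2$. By Cauchy–Schwarz,

$$\Big|x_j^\top\Lambda_j^{-1}\sum_{i<j}x_iy_i\Big|\le\beta\Big(\sum_{i<j}(x_j^\top\Lambda_j^{-1}x_i)^2\Big)^{1/2}\le\beta\sqrt{\ell_j}\le\beta.$$

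Thus $|\langle q_j,\tilde u^j\rangle|\ge3\beta/\sqrt2\ge2\beta$. The second sum in (1) gives $(\tilde u^j)^\top\Sigma_j\tilde u^j\le3+\beta^2\le4\beta^2$. Cauchy–Schwarz now yields $q_j^\top\Sigma_j^{-1}q_j\ge1$, so the second determinant doubles.

Comparing the initial and final determinants gives

$$2^m\le(1+B^2K^2H^2)^d\,(1+4B^2K^3H^2)^{2d+1},$$

so $m\le d\iota$ when $C_0$ is large enough. ∎

We now bound the loss of $\bar\theta$. Let $N_i=\sum_{z\in\mathcal B_i}\eta(z)$ and $M_{ij}=\sum_{z\in\mathcal B_i}\xi_{u^j}(z)$.

**Proposition 5.** *On a buffer with $m\le D$ entries,*

$$L(\bar\theta)\le6\sum_iN_i^2+4\sum_{i\le j}M_{ij}^2+40D.$$

*Proof.* Replacing $\theta^*$ by $\bar\theta$ changes each TD error by at most $2/(KH)$. It therefore changes each vector of batch sums by at most $2$ in norm. By (3), the first sum in (1) is at most $2\|N\|^2+8$. Also by (3),

$$Y_i(\bar\theta,u^j)=N_i+x_i^\top\mu_h(u^j)+M_{ij}+e_{ij},\qquad\sum_ie_{ij}^2\le4.$$

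Apply the linear map $\mathrm{Res}_j$ to these four terms. Lemma 3 with $w=\mu_h(u^j)$ bounds the squared residual of the second term by $B^{-2}\|\mu_h(u^j)\|^2\le4$. Using Lemma 3 for the last two terms as well,

$$\mathrm{Res}_j(Y(\bar\theta,u^j))^2\le4\Big(\mathrm{Res}_j(N)^2+4+\sum_{i\le j}M_{ij}^2+4\Big).$$

The vector $N$ does not depend on $j$, so $\sum_j\mathrm{Res}_j(N)^2\le\|N\|^2$. Summing over $j$ proves the claim. ∎

The last step is the source of the optimal dependence on $d$. Each batch is reused in up to $D$ constraints, but its dominant noise $N_i$ is counted once across all of them. Only the terms $M_{ij}$ are counted repeatedly, and screening makes these small.

#### 2.3.3 Combining the Actor and Critic

Each proposal adds at most one entry to each buffer, and every entry meets the conditions of Proposition 4. So every buffer has at most $D$ entries.

**Lemma 4.** *The critic $\bar\theta$ is feasible at every proposal, and $\sum_{h=1}^H\beta_h^2\le24\iota K$ throughout.*

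*Proof.* In a screening buffer, Lemma 2(a,b) bounds each of $N_i^2$ and $M_{ij}^2$ by $2Dn_0$. Proposition 5 gives

$$L_h^{\mathrm{scr}}(\bar\theta)\le12D^2n_0+8D^3n_0+40D\le\beta_0^2.$$

For the main buffers we use induction on the proposals. Suppose that $\bar\theta$ was feasible at all earlier proposals. These were then optimistic, so Proposition 2 applies to those that were accepted.

Let the earlier main runs have lengths $n_p$ and estimates $\hat\sigma_{p,h}^2$. The batches in one main buffer are prefixes of distinct runs. By Lemma 2(a),

$$\sum_iN_i^2\le\iota\sum_pn_p\hat\sigma_{p,h}^2+D\iota^2.$$

For $i\le j$, the critic $u^i$ was accepted no later than $u^j$. Lemma 2(b) and (5) give $M_{ij}^2\le D(|\mathcal B_i|\kappa+D)$, and hence

$$\sum_{i\le j}M_{ij}^2\le D^2K\kappa+D^4=K/H+D^4.$$

Since $50D^4\le K/H$, Proposition 5 yields

$$L_h^{\mathrm{main}}(\bar\theta)\le6\iota\sum_pn_p\hat\sigma_{p,h}^2+5K/H\le\beta_h^2.$$

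This completes the induction. Finally, $\sum_h\hat\sigma_{p,h}^2\le3$ gives $\sum_h\beta_h^2\le6\iota K+18\iota K$. ∎

*Proof of Theorem 1.* Every failed screening and every completed main run adds a buffer entry. Hence there are at most $HD$ of each, and at most $2HD+1$ proposals. The number of screening episodes, and therefore their regret, is at most

$$(2HD+1)(HD+1)(H+1)\,n_0=\mathcal O(H^7D^9).\tag{7}$$

Let $\bar\beta_h$ be the final value of the nondecreasing threshold $\beta_h$. Lemma 4 gives $\sum_h\bar\beta_h\le\sqrt{24\iota HK}$. Since $\beta_h\ge\sqrt{6\iota K/H}$ at all times, Proposition 3 applies to every main run. By optimism, each episode of such a run has regret at most $b+1/K$.

Each layer lies in the final set $\mathcal T(n)$ of at most $D$ completed runs, and at most one run is cut short by the episode budget. Summing Proposition 3 and applying Cauchy–Schwarz to the run lengths bounds the regret of the main runs by

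$$\iota^2(D+1)\sum_h\bar\beta_h+2\sqrt{\iota HDK}+1=\mathcal O\big(\iota^{7/2}d\sqrt{HK}\big).\tag{8}$$

Adding (7) and (8) proves the theorem. ∎

**Remark.** The additive term can be traded for a larger leading term. Omit Steps 2 and 3, and fix $\beta_h^2=64D^2(K+D^2)$ throughout. Proposition 5 and Lemma 2(a,b), with $\sigma_h^2\le1$ and $g_u\le1$, show that $\bar\theta$ stays feasible. The left side of (8) then gives regret $\tilde{\mathcal O}(d^2H\sqrt K)$ for $K\ge d^2$, and this bound is trivial for smaller $K$.

## 3 Conclusion

We have shown that a linear critic that represents the actor's policies suffices to learn at the minimax rate of linear MDPs. Linear dynamics, Bellman completeness, and realizability of all policies therefore give no advantage in the leading worst-case sample complexity.

The main open question is whether this rate can be attained in polynomial time, and in particular by a single-loop method. It also remains to reduce the additive term, to allow approximation error, and to treat discounted MDPs in which only stationary policies are realizable.

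## Appendix A. Remaining Proofs for the Episodic Setting

### A.1 Proof of Lemma 2

Condition on the history at the start of a run. Parts (a) and (b) follow from Bernstein's inequality, using $\mathbb E_\pi\xi_u(Z_h)^2\le\mathbb E_\pi g_u(S_{h+1})$. Parts (c) and (d) follow from Hoeffding's inequality. On layer $h$, the function $\xi_u$ depends only on $u_{h+1}$. So (b) and (d) each need a union bound over at most $(3BKH)^d$ vectors, which accounts for $D$ in place of $\iota$.

For (e), the increments of $W_h$ are i.i.d., lie in $[-2,2]$, and have mean $b_h>0$. From any point of $(-4\beta_h,4\beta_h)$, Wald's identity bounds the expected exit time by $(8\beta_h+2)/b_h\le10\beta_h/b_h$. By Markov's inequality, the walk exits with probability at least $1/2$ within $\lceil20\beta_h/b_h\rceil\le22\beta_h/b_h$ steps. Iterating gives $\mathbb P(\tau_h>22k\beta_h/b_h)\le2^{-k}$.

A union bound over at most $K$ runs, $K$ lengths, and $H$ layers completes the proof when $C_0$ is large enough. ∎

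### A.2 Proof of Corollary 1

Take $K$ at least twice the quantity in (7), so that main runs contain at least $K/2$ episodes. Output the policy of the main run that maximizes its average return minus $\sqrt{\iota/n}$, where $n$ is the length of the run.

By Lemma 2(c), every main run with policy $\pi$ and length $n$ satisfies

$$V^*(s_1)-V^{\hat\pi}(s_1)\le V^*(s_1)-V^\pi(s_1)+2\sqrt{\iota/n}.$$

Average this over the at most $HD+1$ main runs, with weights proportional to their lengths. By (8), the result is $\mathcal O(\iota^{7/2}d\sqrt{H/K})$. Solving for $K$ gives the claim. ∎

## Appendix B. Proof of Theorem 2

**Setup.** Multiply the rewards by $1-\gamma$, so that values lie in $[0,1]$. We use $K\ge n_0$ episodes of $H=2T$ steps, where $T=\lceil\log K/(1-\gamma)\rceil$. Then $\gamma^T\le1/K$. Define $\iota,D,n_0,\beta_0,\alpha,\kappa$ as before, let $\Theta\subset\mathbb R^d$ be a single net, and put

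$$\Delta_{\theta,u}(z)=Q_\theta(s,a)-r-\gamma Q_\theta(s',\pi_u).$$

Assumption 2 with $u=u'$ shows that policy iteration stays among the finitely many greedy policies. Hence $Q^*=Q_{\theta^*}$ with $\|\theta^*\|\le B$. Taking $u'=\theta^*$ gives $\mathbb E[\gamma g_u(S')\mid s,a]=\langle\phi(s,a),\mu(u)\rangle$ with $\|\mu(u)\|\le2B$. Thus (3) holds with

$$\eta(z)=Q^*(s,a)-r-\gamma V^*(s'),\qquad\xi_u(z)=\gamma g_u(s')-\langle\phi(s,a),\mu(u)\rangle.$$

Propositions 4 and 5 apply with $\theta_h=\theta_{h+1}=\theta$.

**Algorithm.** Keep one screening buffer with threshold $\beta_0$ and one main buffer with the fixed threshold $\beta=5\sqrt{\iota K}$. Steps 1 and 2 are unchanged, with time steps in place of layers. No variances are estimated.

A main batch contains the transitions $Z_1,\dots,Z_T$ of every episode of a main run, with weight $\gamma^{h-1}$ on $Z_h$. The run stops, and its batch is appended, as soon as the weighted sum $W(n)$ of $\Delta_\theta$ reaches $4\beta$ in absolute value. We output the policy of the longest main run.

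The concentration bounds used below hold simultaneously with probability at least $1-\delta$, by the union bound of Appendix A.1.

**The actor.** For $k\le T+1$, discounted telescoping gives

$$\sum_{h=k}^H\gamma^{h-k}\Delta_\theta(Z_h)\le V_\theta(S_k)-\sum_{h=k}^H\gamma^{h-k}R_h-\gamma^{H+1-k}V_\theta(S_{H+1}),$$

with equality under $\pi_\theta$. If a stationary policy $\pi$ is followed from step $k$, the mean of the right side is within $1/K$ of $\mathbb E[V_\theta(S_k)-V^\pi(S_k)]$. For $\theta',\theta$ as in Proposition 2, screening therefore gives

$$\mathbb E_{\pi'}[V^{\pi'}(S_k)-V^\pi(S_k)]\le2H\alpha+2/K,$$

$$\gamma^{k-1}\mathbb E_{\pi'}[V^*(S_k)-V^{\pi'}(S_k)]\le V^*(s_1)-V^{\pi'}(s_1)\le H\alpha+2/K.$$

Consequently, $\gamma^{k-1}\mathbb E_{\pi'}g_\theta(S_k)\le3H\alpha+4/K\le\kappa$ for all $k\le T+1$.

**The critic.** The bound for the screening buffer in Lemma 4 is unchanged. For the main buffer, assume inductively that all earlier proposals were optimistic, and consider one episode of $\pi'$.

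The sum $\sum_{h\le T}\gamma^{h-1}\xi_\theta(Z_h)$ has orthogonal terms, so its variance is at most

$$\sum_{h\le T}\gamma^{2h}\mathbb E_{\pi'}g_\theta(S_{h+1})\le T\kappa\le D^{-2}.$$

For the other noise term, let $\Gamma=\sum_{h\le T}\gamma^{h-1}g_{\theta'}(S_h)$. Then

$$\sum_{h\le T}\gamma^{h-1}\eta(Z_h)=\Big(V^*(s_1)-\sum_{h\le T}\gamma^{h-1}R_h-\gamma^TV^*(S_{T+1})\Big)-\Gamma.$$

The term in parentheses lies in $[-1,1]$, while $0\le\Gamma\le T$ and $\mathbb E_{\pi'}\Gamma\le\kappa$. This sum therefore has variance at most $2+2T\kappa\le3$.

Both sums have mean zero and are bounded by $H$. For a batch of $n_i$ episodes and $i\le j$, Bernstein's inequality gives

$$N_i^2\le\iota(3n_i+\iota H^2),\qquad M_{ij}^2\le D(n_iD^{-2}+DH^2).$$

Proposition 5 yields $L(\bar\theta)\le18\iota K+4K+50D^4H^2\le\beta^2$, which closes the induction.

**The rate.** In a main run, the increments of $W$ lie in $[-1,1]$ by telescoping. By optimism, their mean is at least $V^*(s_1)-V^\pi(s_1)-2/K$. Since $|W(n)|\le4\beta+1$ throughout the run, Hoeffding's inequality gives

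$$n\big(V^*(s_1)-V^\pi(s_1)\big)\le4\beta+3+\sqrt{\iota K}\le5\beta.$$

There are at most $D+1$ main runs, and screening uses at most $(2D+1)(D+1)(H+1)n_0=\mathcal O(H^5D^9)$ episodes. If $K$ is at least twice this number, the longest main run has $n\ge K/(2D+2)$. Its policy is then $\tilde{\mathcal O}(d/\sqrt K)$-optimal.

Undoing the scaling, it suffices to take $K=\tilde{\mathcal O}(d^2(1-\gamma)^{-2}\epsilon^{-2}+d^9(1-\gamma)^{-5})$. Each episode has $\tilde{\mathcal O}(1/(1-\gamma))$ steps, which proves the theorem. ∎

## Appendix C. Proof of Proposition 1

Let $\mathcal A=\{\pm1\}^{d-1}$. *Live* states have features $(1,a)/\sqrt d$. *Dead* states have zero features, give zero reward, and lead only to dead states. In both constructions below, every $Q$-function is affine in $a$ at a live state.

We use the bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

**(1)** Each layer has one live and one dead state, and $s_1$ is live. Fix signs $\omega_h\in\{\pm1\}^{d-1}$ and $\rho=1/(8\sqrt{HK})$. At the live state of layer $h$, action $a$ earns reward one and leads to the dead state with probability

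$$p_h(a)=\frac1{2H}+\rho\langle\omega_h,a\rangle\in\Big[\frac3{8H},\frac5{8H}\Big].$$

Otherwise it earns zero and leads to the live state. An affine function on the cube with values in $[0,1]$ has a coefficient vector of norm at most one. So Assumption 1 holds.

Flipping one sign changes the law of $K$ episodes by a KL divergence of at most $K\cdot4\rho^2\cdot64H/9=4/9$. By Pinsker's inequality, the total variation distance is below $1/2$. With uniformly random signs, any guess of a given sign is therefore wrong with probability at least $1/4$.

An action sequence has value $1-\prod_h(1-p_h(a_h))$. Since $(1-5/(8H))^{H-1}\ge3/8$, each wrong sign costs at least $3\rho/4$. The expected suboptimality is thus at least

$$\frac{3\rho(d-1)H}{16}\ge\frac{d}{100}\sqrt{\frac HK}.$$

This applies to the output policy and to the policy of each episode, which proves both claims.

**(2)** Take one dead state and one live state $s_1$, where the reward is one. Action $a$ leads to the dead state with probability $p(a)=1-\gamma-\rho\langle\omega,a\rangle$, where $\rho=\sqrt{(1-\gamma)/N}/8$. Then $p(a)/(1-\gamma)\in[7/8,9/8]$. The affine $Q$-functions have parameter norm at most $\sqrt d/(1-\gamma)$. Thus Assumption 2 holds, with the bound $B=2\sqrt d$ applying to values scaled by $1-\gamma$ as in Appendix B. The unscaled bound changes only the logarithms in Theorem 2.

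Flipping one sign changes the law of $N$ transitions by a KL divergence of at most $8/49$. So each sign is again wrong with probability at least $1/4$.

A stationary policy with mean exit probability $p$ has value $1/(1-\gamma+\gamma p)$. If $p^*=\min_ap(a)$, its suboptimality is at least $(p-p^*)/(10(1-\gamma)^2)$. Since $\mathbb E[p-p^*]\ge\rho(d-1)/2$, the claim follows. ∎

## Appendix D. Discussion of Our Assumption

**Proposition 6.** *Each of the following implies Assumption 1.*

1. *Every Markov policy has a linear $Q$-function with parameters of norm at most $B$.*
2. *The same holds for every log-linear policy $\pi(a\mid s)\propto\exp Q_u(s,a)$.*
3. *The features are Bellman complete: for all $h$ and $w\in\mathbb R^d$, the function $\mathbb E[R_h+\max_{a'}\langle\phi(S_{h+1},a'),w\rangle\mid s,a]$ is linear on layer $h$. In addition, every linear function with values in $[0,1]$ has a parameter of norm at most $B$.*

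*Proof.* Part 1 is immediate. For the other parts, fix $u$. Since the MDP is finite, adding $(t,t^2,\dots,t^d)$ to each $u_h$ for small $t>0$ leaves $\pi_u$ unchanged. It also makes the maximizing feature vector unique at every state. We assume this has been done.

For part 2, the log-linear policies with parameters $cu$ converge to $\pi_u$ as $c\to\infty$. Their $Q$-functions converge too, and the set of linear functions with parameters of norm at most $B$ is closed.

For part 3 we differentiate the Bellman operator, an idea due to Golowich and Moitra (2024). Taking $w=0$ shows that the mean reward is linear. For any $w$ and all sufficiently small $t>0$,

$$\max_{a'}\langle\phi(s',a'),u_{h+1}+tw\rangle-\max_{a'}\langle\phi(s',a'),u_{h+1}\rangle=t\langle\phi(s',\pi_u),w\rangle.$$

Hence $\mathbb E[R_h+\langle\phi(S_{h+1},\pi_u),w\rangle\mid s,a]$ is linear for every $w$. Backward induction shows that $Q^{\pi_u}$ is linear, and it takes values in $[0,1]$. ∎

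Assumption 1 is strictly weaker than each of conditions 1 and 3. Let $H=2$, and let two actions at $s_1$ have the same nonzero feature, give zero reward, and lead to different states $x$ and $y$.

- Suppose that all rewards are zero and that the features vanish at $x$ but not at $y$. Then condition 1 holds and condition 3 fails.
- Suppose that both $x$ and $y$ have two actions with features $e_1,e_2$ and rewards $1,0$. Then condition 3 holds. Condition 1 fails for any policy that acts differently at $x$ and $y$.
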